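\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\TT{\mathbb{T}}
\def\ZZ{\mathbb{Z}}
\def\Ecal{\mathcal E}
\def\Mcal{\mathcal M}
\def\Ncal{\mathcal N}
\def\Pcal{\mathcal P}
\def\Zcal{\mathcal Z}
\def\bI{\mathbf I}
\def\kk{\mathsf k}

\begin{document}
\title{The Linear Separation Capacity of Self-Supervised Learning with Finitely Many Views}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each class is a $d$-dimensional manifold and that data augmentation leaves $d_s$ of its coordinates unchanged. Wang (2023) showed that $n$ unlabeled samples, each with infinitely many augmented views, yield a linearly separable representation when the distance between classes is much larger than $(\log n/n)^{1/d_s}$. We show that, under the same geometric conditions, distance $n^{-2/d_s+o(1)}$ suffices, with finitely many views, and that this exponent is optimal. More generally, we find the capacity for every number $m$ of views. For embeddings with bounded second derivatives and $d\ge4$, the minimax distance is
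$$
\max\left\{n^{-2/d_s},\ (nm)^{-2/d}\,m^{-2/(d+4)}\right\}
$$
up to a factor $n^{o(1)}$. Thus $n$ samples with $m$ views each can separate classes that $nm$ independent samples cannot. The results extend to every smoothness between one and two, and to $d\in\{2,3\}$ outside one range of $m$. The optimal rate is attained by an exhaustive search. We also show that the graph Laplacian method, which runs in polynomial time, has effective sample size $nm^2$ until it reaches Wang's rate.
\end{abstract}

\section{Introduction}

\subsection{Self-Supervised Learning and Augmented Views}
Self-supervised methods train an encoder on several randomly augmented copies, or views, of each unlabeled sample. The encoder is then commonly judged by the accuracy of a linear classifier fitted on top of it \citep{chen2020}. Theoretical accounts of this practice include the spectral analysis of augmentation graphs \citep{haochen2021,li2025} and the product manifold model of \citet{wang2022}. Within the latter model, \citet{wang2023} asked how close two classes may be if the learned representation is still to separate them, and called the answer the linear separation capacity. This paper determines how the capacity depends on the number of samples, the number of views and the smoothness of the classes.

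\subsection{Known Rates of Linear Separation Capacity}
Let each class be an embedded copy of a product $\Ncal_s\times\Ncal_v$ of dimension $d=d_s+d_v$, where augmentation redraws the coordinate in $\Ncal_v$. Write $\delta(\Mcal)$ for the smallest distance between two classes. The main theorem of \citet[Theorem~4]{wang2023} says that augmentation invariant manifold learning converges to a linearly separable representation if
\begin{equation}\label{eq:wang}
\delta(\Mcal)\gg(\log n/n)^{1/d_s}.
\end{equation}
Two features of this result leave room for improvement. First, its graph weights are expectations over the augmentation, so it uses infinitely many views. Second, the accompanying lower bound \citep[Theorem~5]{wang2023} uses manifolds with boundary, one of which has probability of order $\log n/n$. It does not apply to the closed manifolds with controlled reach and fixed weights for which \eqref{eq:wang} is proved.

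Without augmentation, smoothness is known to help. \citet{arias2011} cluster uniformly sampled $C^2$ manifolds exactly at distance $\delta(\Mcal)\gg(\log n/n)^{2/d}$ by local linear approximation. Later work on multi-manifold spectra \citep{trillos2023,chenli2026} treats manifolds that cross at an angle, again without augmentation. A finite-view graph appears in \citet{wang2022}, where its consistency is studied on a single manifold. To our knowledge, the best available distance is therefore $\min\{n^{-1/d_s},n^{-2/d}\}$ up to logarithms, even with unlimited views, and the dependence on the number of views has not been determined.

\subsection{Views and Smoothness Improve Linear Separation Capacity}
We describe the results here for embeddings with bounded second derivatives and $d\ge4$. With $m$ views per sample, put
\begin{equation}\label{eq:intro}
\delta_{n,m}=\max\left\{n^{-2/d_s},\ (nm)^{-2/d}\,m^{-2/(d+4)}\right\}.
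\end{equation}
For every $\epsilon>0$, a linearly separable representation can be learned at distance $n^{\epsilon}\delta_{n,m}$ (Theorem~\ref{thm:upper}), and no method can do so uniformly at distance $n^{-\epsilon}\delta_{n,m}$ (Theorem~\ref{thm:lower}). This has three consequences.

\begin{enumerate}
\item In the setting of \citet{wang2023}, the optimal exponent is $2/d_s$, twice that in \eqref{eq:wang}.
\item Reaching this exponent takes $n^{(d_v/d_s)(d+4)/(2d+4)+o(1)}$ views per sample, and further views do not improve it.
\item With fewer views, the capacity is smaller by the factor $m^{-2/(d+4)}$ than $(nm)^{-2/d}$, the capacity of $nm$ independent samples. Knowing which views belong together is worth more than having them independent.
\end{enumerate}

The extra factor comes from pairs of views that happen to be very close. One such pair says little about whether its two samples share a class, because the tangent planes are known only roughly. Our method accumulates this weak evidence along whole fibers through an anisotropic kernel. Our lower bound hides a fine displacement between the classes under a rough surface that they share.

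Several ingredients are borrowed. Local plane fitting is used by \citet{arias2011} and \citet{aamari2019}, and we compare distributions through kernel mean embeddings as in \citet{gretton2012}. Close pairs are a known device in variance estimation under random design \citep{robins2008}. In that problem, \citet{dobriban2026} combine them with polynomial fits at a second scale; see also \citet{aronow2026}. The lower bound ends with the standard $\chi^2$ calculation for mixtures \citep{ingster2003}.

\section{Model and Linearly Separable Representation}

\subsection{A Multi-Manifold Model with $m$ Views}
Fix $K\ge2$ and $d_s,d_v\ge1$, and let $d=d_s+d_v$. For $1\le k\le K$, let
$$
\Mcal_k=T_k(\Ncal_k)\subset\RR^D,\qquad \Ncal_k=\Ncal_{s,k}\times\Ncal_{v,k},
$$
where the factors have dimensions $d_s$ and $d_v$. Independently for $i=1,\ldots,n$, draw a class $z_i$ with $\PP(z_i=k)=w_k$. Given $z_i$, draw independent variables $\phi_i\sim\pi^s_{z_i}$ on $\Ncal_{s,z_i}$ and $\psi_{i,1},\ldots,\psi_{i,m}\sim\pi^v_{z_i}$ on $\Ncal_{v,z_i}$. We observe only the views
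$$
X_{i,a}=T_{z_i}(\phi_i,\psi_{i,a}),\qquad 1\le i\le n,\quad 1\le a\le m.
$$
The set $T_{z_i}(\{\phi_i\}\times\Ncal_{v,z_i})$ is the fiber of sample $i$. The case $m=1$ is unsupervised learning, and $m=\infty$ is the setting of \eqref{eq:wang}. Let $\delta(\Mcal)=\min_{k\ne k'}{\rm dist}(\Mcal_k,\Mcal_{k'})$.

\begin{assumption}\label{ap:model}
For a smoothness $\beta\in[1,2]$, a constant $L\ge1$ and every $k$:
\begin{enumerate}
\item $\Ncal_{s,k}$ and $\Ncal_{v,k}$ are compact connected Riemannian manifolds without boundary. Their diameters and absolute sectional curvatures are at most $L$, and their injectivity radii are at least $1/L$.
\item $w_k\ge1/L$, and the densities $\pi^s_k$ and $\pi^v_k$ take values in $[1/L,L]$.
\item $L^{-1}d_{\Ncal_k}(p,p')\le\|T_k(p)-T_k(p')\|\le L\,d_{\Ncal_k}(p,p')$ for all $p,p'\in\Ncal_k$.
\item If $\beta>1$, then $T_k$ is differentiable and
$\|T_k(\exp_pu)-T_k(p)-dT_k(p)u\|\le L\|u\|^\beta$ whenever $\|u\|\le1/L$.
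\end{enumerate}
\end{assumption}

Let $\Pcal_\beta(\delta)$ be the class of such models with $\delta(\Mcal)\ge\delta$. The model of \citet{wang2023}, with its weights and geometric constants held fixed, satisfies Assumption~\ref{ap:model} with $\beta=2$. Indeed, if $T_k$ is isometric and $\Mcal_k$ has reach at least $R$, then geodesics have acceleration at most $1/R$ in $\RR^D$, and geodesic and Euclidean distances are comparable. We do not require $T_k$ to be isometric or $\pi_k^v$ to be uniform.

\subsection{Linearly Separable Representation}
A representation assigns a vector $\hat\Theta_i\in\RR^K$ to each sample. We measure its error by
$$
\Ecal(\hat\Theta)=\inf_{\theta_1,\ldots,\theta_K}\frac1n\sum_{i=1}^n\min\left\{1,\|\hat\Theta_i-\theta_{z_i}\|^2\right\},
$$
where the infimum is over pairwise orthogonal vectors of norm at least one. Such vectors are linearly separable under every binary labeling of the classes. The first $K$ limiting eigenfunctions in \citet{wang2023} are a rotation of the functions $\bI(x\in\Mcal_k)/\sqrt{w_k}$. Hence $\Ecal(\hat\Theta)\to0$ is the linear separation conclusion of that paper's $L^2(\pi_n)$ convergence theorem.

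\section{Graph Laplacian-based Method with Finitely Many Views}
We first ask how many views are needed for \eqref{eq:wang} itself. Replace the expected weights by
$$
\hat W_{i,i'}=\frac1{m^2}\sum_{a,a'=1}^m\bI\left(\|X_{i,a}-X_{i',a'}\|\le r\right).
$$
Let $\hat\Theta$ consist of the first $K$ eigenvectors of the graph Laplacian of $\hat W$, each scaled to have norm $\sqrt n$.

\begin{theorem}\label{thm:graph}
Let Assumption~\ref{ap:model} hold with $\beta=1$. There are constants $C_1$ and $C$ such that, if $m\ge C_1\log n$ and
$$
\delta(\Mcal)>r\ge C_1\max\left\{\left(\frac{\log n}{n}\right)^{1/d_s},\left(\frac{\log n}{nm^2}\right)^{1/d}\right\},
$$
then $\Ecal(\hat\Theta)=0$ with probability at least $1-C/n$. For any $m\ge1$, the same holds if $\delta(\Mcal)>r\ge C_1(\log n/n)^{1/d}$.
\end{theorem}

So a number of views of order $(n/\log n)^{d_v/(2d_s)}$ already gives \eqref{eq:wang}, with no smoothness of the embeddings beyond the bi-Lipschitz condition. The quantity $nm^2$ appears because the graph is locally a random intersection graph, whose connectivity threshold has this form \citep{blackburn2009}. For every $m$ and large $n$, the theorem covers distance $r_{n,m}\log^2n$, where
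$$
r_{n,m}=\max\left\{n^{-1/d_s},\ (nm^2)^{-1/d}\right\}.
$$
Theorem~\ref{thm:lower} will show that $r_{n,m}$ is optimal for $\beta=1$. Can smoother classes be separated at a smaller distance?

\section{Learning by Linking Fibers}\label{sc:link}
The new method has two scales $t\ll h$ and two further tuning parameters $\gamma$ and $\omega$. Put $\sigma=th^{\beta-1}$. Let $I_0$ contain the first $\lceil n/\log n\rceil$ samples, which serve as a pilot, and let $I_1$ contain the others.

We first fit planes to the pilot. Choose a partition $\tilde S_1,\ldots,\tilde S_K$ of $I_0$, and affine $d$-planes $A_{j,g}$ for $1\le j\le K$ and $g\in t\ZZ^D$, to minimize
\begin{equation}\label{eq:pilot}
\max\left\{{\rm dist}(X_{i,a},A_{j,g}):\ j\le K,\ g\in t\ZZ^D,\ i\in\tilde S_j,\ \|X_{i,a}-g\|\le h\right\}.
\end{equation}
This partition need not resemble the true one. We use only the orthogonal projections $P_{j,g}$ onto the directions of the planes.

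Next we build kernels that magnify the normal directions. Fix a smooth $\chi:\RR^D\to[0,1]$ that equals one on $[-1,1]^D$ and vanishes outside $[-2,2]^D$. Put $\chi_g(x)=\chi((x-g)/t)$, $\Lambda_{j,g}=t^{-1}P_{j,g}+\sigma^{-1}(I-P_{j,g})$, and
\begin{equation}\label{eq:kernel}
\kk_j(x,y)=t^{-d_v}\sum_{g\in t\ZZ^D}\chi_g(x)\chi_g(y)\exp\left(-\|\Lambda_{j,g}(x-y)\|^2/2\right).
\end{equation}
For a vector $b\in\RR^{I_1}$ of signed weights, let
$$
\hat Q_j(b)=\frac1{m^2}\sum_{(i,a)\ne(i',a')}b_ib_{i'}\,\kk_j(X_{i,a},X_{i',a'}).
$$
Call $b$ \emph{admissible} if $\|b\|_1\le\omega$ and $\|b\|_\infty\le\omega/(nt^{d_s})$. Call two disjoint subsets of $I_1$ \emph{linked} if there are an index $j$, an admissible $b$ supported on one of them and an admissible $b'$ supported on the other, such that
\begin{equation}\label{eq:link}
\hat Q_j(b)\ge1/\omega\qquad{\rm and}\qquad\hat Q_j(b-b')\le\gamma^2.
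\end{equation}
In words, the fibers of the two sets can be combined to give almost the same nonzero embedding. The method returns a partition into $K$ large parts of which no two are linked; see Algorithm~\ref{ag:link} in the Appendix.

To state the rate, let $\bar d=\min\{d,4\}$ and
$$
\delta_{n,m}=\max\left\{n^{-\beta/d_s},\ (nm)^{-\beta/d}\,m^{-\beta/(d+\bar d(\beta-1))}\right\},\qquad
m^\ast=n^{\frac{d_v}{d_s}\cdot\frac{d+4\beta-4}{2d+4\beta-4}}.
$$
This $\delta_{n,m}$ equals \eqref{eq:intro} when $\beta=2$ and $d\ge4$. It equals $r_{n,m}$ when $\beta=1$, and $n^{-\beta/d_s}$ when $m\ge m^\ast$.

\begin{theorem}\label{thm:upper}
Let $\beta\in(1,2]$ and $\epsilon>0$. Suppose that $d\ge4$, or $m\le n^{d_v/(2d_s)}$, or $m\ge m^\ast$. Algorithm~\ref{ag:link} can be tuned, using only $n,m,d_s,d_v,\beta$ and $\epsilon$, so that the following holds for every model in $\Pcal_\beta(n^\epsilon\delta_{n,m})$. Up to a permutation of the classes, the expected fraction of misassigned samples is at most $C/\log n$. In particular,
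$$
\EE\,\Ecal(\hat\Theta)\le C/\log n,
$$
where $C$ depends only on $d,D,K,L,\beta$ and $\epsilon$. In the remaining case, $d\le3$ and $n^{d_v/(2d_s)}<m<m^\ast$, the same holds after multiplying $\delta_{n,m}$ by $(m^2n^{-d_v/d_s})^{1/d-1/4}$.
\end{theorem}

The intuition is as follows. At scale $h\approx(nm)^{-1/d}$ the pilot finds tangent planes to within an angle $h^{\beta-1}$. If $\delta(\Mcal)\gg t^\beta$, the embeddings of different classes then differ by about $\delta(\Mcal)/\sigma$, which may be far below one. Each sample takes part in about $nm^2t^d$ pairs of views at distance $t$, so squared distances between embeddings can be estimated to within $(nm^2t^d)^{-1/2}$. We therefore need
$$
\delta(\Mcal)\gg\max\left\{t^\beta,\ th^{\beta-1}(nm^2t^d)^{-1/4}\right\},
$$
and minimizing over $t\ge r_{n,m}$ gives the rate. The second term decreases in $t$ exactly when $d>4$, which explains the change at dimension four.

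The next theorem shows that no other method does better.

\begin{theorem}\label{thm:lower}
Let $\beta\in[1,2]$, and let $D$ and $L$ exceed constants that depend only on $d$ and $K$. For all large $n$ and all $1\le m\le\infty$,
$$
\inf_{\hat\Theta}\ \sup_{\Pcal_\beta(\delta)}\EE\,\Ecal(\hat\Theta)\ge\frac1{20K^2}
$$
in each of the following cases.
\begin{enumerate}
\item[(a)] $\delta=c\,r_{n,m}^\beta$ for a small constant $c>0$. Here the supremum may be restricted to smooth isometric embeddings with uniform densities and, if $\beta=2$, with the reach of each $\Mcal_k$ bounded below.
\item[(b)] $\delta=n^{-\epsilon}\delta_{n,m}$ for any fixed $\epsilon>0$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:graph}--\ref{thm:lower} determine the exponent of the capacity for all $m$ and all $\beta\in[1,2]$ when $d\ge4$. For $m\ge m^\ast$ they determine it in every dimension, and part (a) shows that the answer $2/d_s$ is also exact within the isometric model of \citet{wang2023}.

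\section{Impact on Downstream Linear Classifier}
Give each class a binary label, and reveal the labels of a uniformly random set of $n'$ samples. Let $\hat\Theta$ be as in Theorem~\ref{thm:upper}. Take any $\hat w$ such that $\hat w^T\hat\Theta_i$ is nonzero and has the correct sign on these samples, or an arbitrary $\hat w$ if none exists. The expected misclassification rate of $\hat w$ over all $n$ samples is at most
$$
\frac{C(n'+1)}{\log n}+K(1-1/L)^{n'}.
$$
Indeed, some labeled sample is misassigned with probability at most $Cn'/\log n$, and some class has no labeled sample with probability at most $K(1-1/L)^{n'}$. Outside these events every coordinate of $\hat w$ has the correct sign, so only misassigned samples are misclassified. A slowly growing number of labels is thus enough at distance $n^\epsilon\delta_{n,m}$.

\section{Concluding Remarks}
Augmented views help by filling in the manifolds and by tying many weak comparisons to a single label. The second effect makes the capacity smaller than that of the same number of independent points.

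Some questions remain open. Algorithm~\ref{ag:link} is an exhaustive search, and we do not know whether its rate is attainable in polynomial time. Our bounds for $\beta>1$ match only up to $n^{o(1)}$, and they leave a gap when $d\le3$ and $n^{d_v/(2d_s)}<m<m^\ast$. The embeddings in Theorem~\ref{thm:lower}(b) are only approximately isometric, so exact isometry might permit a better rate for $m<m^\ast$. Finally, like the main theorem of \citet{wang2023}, our results concern the representation of the observed samples. Unlike that theorem, they do not address the higher eigenfunctions, which describe the geometry within each class.

\begin{appendices}
\section{Algorithm for Linking Fibers}

\begin{algorithm}[H]
\caption{Linking Fibers}\label{ag:link}
\begin{algorithmic}[1]
\REQUIRE Views $X_{i,a}$, the numbers $K,d_s,d_v,\beta$, and tuning parameters $(t,h,\gamma,\omega)$.
\STATE Keep at most $\lceil m^\ast\rceil$ views per sample. If fewer than $\omega^{24}$ remain, replace them by $\lceil\omega^{24}\rceil$ copies of the first view, and replace $(d_s,d_v)$ by $(d,0)$.
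\STATE Minimize \eqref{eq:pilot} on $I_0$ and form the kernels \eqref{eq:kernel}.
\STATE Find a partition $S_1,\ldots,S_K$ of $I_1$ such that every part has at least $n/\sqrt{\log n}$ samples and no two parts are linked in the sense of \eqref{eq:link}. If none exists, take any partition.
\ENSURE $\hat\Theta_i=e_k$, the $k$th standard basis vector, for $i\in S_k$, and $\hat\Theta_i=e_1$ for $i\in I_0$.
\end{algorithmic}
\end{algorithm}

\section{Proof}
Positive constants $c$ and $C$ may change from line to line. They depend only on $d,D,K,L,\beta$ and, where present, $\epsilon$ or $\kappa$. We always take $n$ large. By standard comparison theorems, the exponential maps of the latent manifolds are $2$-bi-Lipschitz on balls of radius $c$. A ball of radius $\tau\le1$ therefore has probability of order $\tau^{d_s}$ under $\pi_k^s$, or $\tau^{d_v}$ under $\pi_k^v$.

A $\tau$-net is a maximal $\tau$-separated set. The open balls of radius $\tau/2$ around its points are disjoint, the balls of radius $\tau$ cover the manifold, and the balls of radius $3\tau$ have bounded overlap. By connectedness, any two net points are joined by a chain of net points with steps at most $2\tau$.

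\subsection{Proof for Theorem~\ref{thm:graph}}
No edge joins two classes, since $r<\delta(\Mcal)$. It suffices to show that every class is connected. The null space of the Laplacian is then spanned by the class indicators, which gives $\Ecal(\hat\Theta)=0$. Connectivity is monotone in $r$, so we let $r$ equal its lower bound.

\paragraph{Step 1: reduction to one ball.} Take an $r/(12L)$-net of $\Ncal_{s,k}$. It has at most $n$ points. By Chernoff's inequality, with probability $1-O(1/n)$ every ball of radius $r/(12L)$ around a net point contains at least $cnr^{d_s}$ of the $\phi_i$ of class $k$. Condition on such $(z_i,\phi_i)_{i\le n}$. Consider the balls $B$ of radius $r/(4L)$ around the net points. Consecutive balls along a chain share a sample, so it suffices to connect the $n_B$ samples of each $B$.

For the last statement of the theorem, apply this argument to the first views in $\Ncal_k$ instead. The samples in one ball are then pairwise adjacent, and we are done.

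\paragraph{Step 2: connectivity within a ball.} The Voronoi cells of an $r/(4L)$-net of $\Ncal_{v,k}$ have diameter at most $r/(2L)$ and mass at least $cr^{d_v}$. Two samples of $B$ with views in a common cell are adjacent. Fix a set $S$ of $u\le n_B/2$ samples of $B$, and reveal its $um$ views one by one. While the occupied cells have total mass below $1/2$, each view occupies a new cell with probability at least $1/2$. By Hoeffding's inequality, the final occupied mass is at least $\min\{1/2,cumr^{d_v}\}$, except with probability $e^{-um/8}$. The other samples of $B$ have at least $mn_B/2$ views. Hence $S$ has no edge to them with probability at most
$$
e^{-um/8}+\exp\left(-\min\{mn_B/4,\ cu\,nm^2r^d\}\right)\le2n^{-4u},
$$
if $C_1$ is large. Summing over the at most $n^u$ sets of each size $u\ge1$, and over the balls, completes the proof.

\subsection{Proof for Theorem~\ref{thm:upper}}
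We deduce the theorem from a result with free tuning parameters. It allows $d_v=0$, in which case each $\Ncal_{v,k}$ is a point.

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ap:model} hold with $\beta\in(1,2]$, $d_s\ge1$ and $d_v\ge0$. Let $\omega=n^\kappa$ for a fixed $\kappa>0$, and suppose that
\begin{gather}
m\le n^d,\qquad t\ge\omega^5n^{-1/d_s},\qquad h\le1/\omega,\qquad nmh^d\ge\omega,\label{eq:p1}\\
\gamma=\omega^2\max\left\{(t/h)^{\beta-1},\ (nm^2t^d)^{-1/4},\ m^{-1/4}\right\}\le\omega^{-4},\label{eq:p2}\\
\delta(\Mcal)\ge\omega^9\gamma\sigma.\label{eq:p3}
\end{gather}
Then, with probability $1-O(1/\log n)$, lines 2 and 3 of Algorithm~\ref{ag:link} misassign at most $Cn/\log n$ samples.
\end{proposition}

Put $\Omega=\omega^{24/(\beta-1)}$ and $r_0=n^{-1/d_s}$. Choose $\kappa$ so small that $\omega^{53}\Omega^3\le\min\{n^\epsilon,n^{1/d}\}$. Discarding the views beyond $\lceil m^\ast\rceil$ does not change $\delta_{n,m}$. So we may assume $m\le\lceil m^\ast\rceil\le n^{d_v/d_s}$, and then $h_0=(nm)^{-1/d}\ge r_0$.

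Suppose first that $m\ge\omega^{24}$. For $t_0\in[r_{n,m},h_0]$, we have $N_0=nm^2t_0^d\in[1,m]$. Take $t=\Omega t_0$ and $h=\Omega^2h_0$. Then \eqref{eq:p1} holds, and each term of the maximum in \eqref{eq:p2} is at most $\omega^{-6}$. Also $\gamma\le\omega^2\max\{(t_0/h_0)^{\beta-1},N_0^{-1/4}\}$ and $\sigma\le\Omega^3t_0h_0^{\beta-1}$. Thus \eqref{eq:p3} holds if
$$
\delta(\Mcal)\ge n^\epsilon\bar\delta,\qquad{\rm where}\quad\bar\delta=\max\left\{t_0^\beta,\ t_0h_0^{\beta-1}N_0^{-1/4}\right\}.
$$
It remains to choose $t_0$.
\begin{itemize}
\item If $d\ge4$ or $m\ge m^\ast$, take $t_0=\max\{r_0,h_0m^{-1/(d+4\beta-4)}\}$. Then $N_0=m(t_0/h_0)^d\ge(h_0/t_0)^{4(\beta-1)}$, so $\bar\delta=t_0^\beta=\delta_{n,m}$.
\item If $d\le3$ and $m\le n^{d_v/(2d_s)}$, take $t_0=h_0m^{-1/d}\ge r_0$. Then $N_0=1$ and $\bar\delta=h_0^\beta m^{-1/d}\le\delta_{n,m}$.
\item Otherwise take $t_0=r_0$. Then $N_0=m^2n^{-d_v/d_s}$ and $t_0=h_0(N_0/m)^{1/d}$, so $\bar\delta\le N_0^{1/d-1/4}\delta_{n,m}$.
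\end{itemize}

Now suppose that $m<\omega^{24}$. The repeated first views follow the model with invariant factor $\Ncal_k$ and $d_v=0$, for a larger constant $L$. Take $t=\Omega n^{-1/d}$ and $h=\Omega^2n^{-1/d}$. Then \eqref{eq:p1} and \eqref{eq:p2} hold for this model, and \eqref{eq:p3} holds if $\delta(\Mcal)\ge\omega^5\Omega^3n^{-\beta/d}$. This is the case, because $\delta_{n,m}\ge(nm^2)^{-\beta/d}\ge\omega^{-48}n^{-\beta/d}$ for the original $m$.

\subsection{Proof for Proposition~\ref{prop:main}}
Write $\delta=\delta(\Mcal)$ and
$$
\eta=\frac1{\log n},\qquad\tau_0=\omega n^{-1/d_s},\qquad s=t\omega^{-1/(2d)},\qquad h'=\frac h{8L},\qquad q=\lceil d^2/\kappa\rceil.
$$
The hypotheses give $\sigma\le t$ and
\begin{equation}\label{eq:scales}
\frac th\le\omega^{-6},\qquad t^{\beta-1}\le\omega^{-6},\qquad\delta\ge\omega^{11}t^\beta,\qquad
\max\left\{\frac{t^\beta}\sigma,\ \Big(\frac st\Big)^{q+1},\ m^{-1/2}\right\}\le\frac\gamma{\omega^2}.
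\end{equation}
For the middle term of the maximum, note that $(s/t)^{q+1}\le n^{-d/2}\le m^{-1/2}$.

\paragraph{Step 1: geometry.} The singular values of $dT_k$ lie in $[1/L,L]$. For $x=T_k(p)$, let $P_x$ be the orthogonal projection onto the range of $dT_k(p)$. For $x,y\in\Mcal_k$ and $u$ in the range of $P_x$,
\begin{equation}\label{eq:geo}
\begin{gathered}
\|(I-P_x)(y-x)\|\le C\|y-x\|^\beta,\qquad{\rm dist}(x+u,\Mcal_k)\le C\|u\|^\beta,\\
\|P_x-P_y\|\le C\|x-y\|^{\beta-1}.
\end{gathered}
\end{equation}
The first two bounds follow from Assumption~\ref{ap:model} at distances below $L^{-2}$ and are trivial otherwise. For the third, let $\tau=\|x-y\|$ and let $e$ be a unit vector in the range of $P_y$. Choose $y'\in\Mcal_k$ within $C\tau^\beta$ of $y+\tau e$. The first bound, applied to $y'-x$ and $y-x$, gives $\tau\|(I-P_x)e\|\le C\tau^\beta$. We conclude by the identity $\|P-P'\|=\|(I-P)P'\|$ for orthogonal projections of equal rank, which is also used below.

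\paragraph{Step 2: the latent points.} Let $\Zcal_k$ be an $s/3$-net of $\Ncal_{s,k}$. It has at most $n$ points. We say that sample $i$ is in a ball of $\Ncal_{s,k}$ if $z_i=k$ and $\phi_i$ lies in that ball. For a polynomial $f$, let $\|f\|$ be the Euclidean norm of its coefficients. With probability $1-O(1/n)$ the following hold for every $k$.
\begin{enumerate}
\item[(L1)] For $l\in\{0,1\}$, every ball of radius $\tau\in[\tau_0,1]$ contains between $c|I_l|\tau^{d_s}$ and $C|I_l|\tau^{d_s}$ samples of $I_l$.
\item[(L2)] Let $\phi_0\in\Zcal_k$, and let $S$ consist of at least a fraction $\eta$ of the samples of $I_1$ in $B(\phi_0,s)$. Write $\phi_i=\exp_{\phi_0}(su_i)$. Then $|S|^{-1}\sum_{i\in S}f(u_i)^2\ge c\eta^{2q}\|f\|^2$ for all $f$ of degree at most $q$.
\item[(L3)] Statement (L2) holds with $(I_0,h',1/K,1)$ in place of $(I_1,s,\eta,q)$.
\end{enumerate}
Statement (L1) follows from Chernoff's inequality over nets and dyadic radii, since the expected counts are at least $c\omega/\log n$.

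For (L2), condition on which samples are in the ball. Their $u_i$ are independent with bounded density on the unit ball. The multivariate Remez inequality \citep{brudnyi1973} bounds the volume of $\{\|u\|\le1:|f(u)|\le\rho\|f\|\}$ by $C\rho^{1/q}$ for $f\ne0$. With $\rho=c\eta^q$, each such set has probability at most $\eta/4$. These sets have bounded VC dimension. By the Vapnik--Chervonenkis inequality they all have empirical mass at most $\eta/2$, except with probability $n^Ce^{-c\omega/\log^3n}$. Then at least half of $S$ satisfies $|f(u_i)|>\rho\|f\|$. This proves (L2), and (L3) is proved in the same way.

From now on we condition on $(z_i,\phi_i)_{i\le n}$ satisfying (L1)--(L3). All views are then independent. Let $\lambda_i$ be the law of a view of sample $i$. The preimage under $T_k$ of a Euclidean ball of radius $\tau$ has diameter at most $2L\tau$. Hence, for $x\in\RR^D$ and $\tau\ge\tau_0$,
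\begin{equation}\label{eq:mass}
\lambda_i(B(x,\tau))\le C\tau^{d_v},\qquad\sum_{i\in I_1}\lambda_i(B(x,\tau))\le Cn\tau^d.
\end{equation}

\paragraph{Step 3: the pilot planes.} We show that, with probability $1-O(1/n)$, for every $k$ and $\phi_0\in\Zcal_k$ there are an index $j$ and a set $V\subset\Ncal_{v,k}$ with $\pi_k^v(V)\ge1-C/m$ such that
\begin{equation}\label{eq:planes}
\|P_{j,g}-P_x\|\le Ch^{\beta-1}\qquad{\rm whenever}\quad x\in T_k(\{\phi_0\}\times V),\quad\|g-x\|\le h/2.
\end{equation}

Let $n_B$ be the number of pilot samples in $B(\phi_0,h')$, and fix a set $S$ of at least $n_B/K$ of them. Take an $h'$-net $\{\psi_l\}$ of $\Ncal_{v,k}$, which has at most $n^C$ points. A view of $S$ is in cell $l$ if its $\psi$ lies in the open ball $B(\psi_l,h'/2)$. Its latent point is then $\exp_{(\phi_0,\psi_l)}(h'y)$ with $y=(u,v)$ and $\|y\|\le2$. Call cell $l$ \emph{good} for $S$ if, for every affine $f$ with $\|f\|=1$, some view of $S$ in the cell has $|f(y)|\ge c_0$. The constant $c_0$ is chosen next.

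Draw $u$ uniformly from $\{u_i:i\in S\}$, and draw $v$ independently from its conditional law in cell $l$. Both have covariance at least $cI$, by (L3) and the density bounds. So $\EE f(u,v)^2\ge c$ when $\|f\|=1$. As $|f(y)|\le3$, we get $\PP(|f(u,v)|\ge2c_0)\ge c$ for a small $c_0$. The expected number of views of $S$ in cell $l$ with $|f(y)|\ge2c_0$ is therefore at least
$$
\mu:=cmn_Bh^{d_v}\ge c\omega/\log n.
$$
Fix a finite set of unit affine functions that approximates every unit affine function to within $c_0$ on $\{\|y\|\le2\}$. If a cell is bad, some member $f$ of this set has $|f(y)|<2c_0$ at all views of $S$ in the cell. The cells are disjoint and the views are independent. So for $l_0$ given cells and given functions, this occurs in all of them with probability at most $e^{-l_0\mu}$. Take $l_0=\lceil4n_B/\mu\rceil$. The probability that some $S$ has $l_0$ bad cells is at most
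$$
2^{n_B}n^{Cl_0}e^{-l_0\mu}\le e^{-\mu/2}.
$$
After a union bound over $k$ and $\phi_0$, every $S$ has at most $4n_B/\mu=C/(mh^{d_v})$ bad cells.

Some part $\tilde S_j$ contains at least $n_B/K$ of the pilot samples in $B(\phi_0,h')$. Let $S$ be this subset, and let $V$ be the union of the balls $B(\psi_l,h')$ over its good cells. Then $\pi_k^v(V)\ge1-C/m$. Take a good $l$, a point $x=T_k(\phi_0,\psi)$ with $\psi\in B(\psi_l,h')$, and $g$ with $\|g-x\|\le h/2$. All views of $S$ in cell $l$ lie in $B(g,h)$. By \eqref{eq:geo}, the true partition achieves a value of at most $Ch^\beta$ in \eqref{eq:pilot}, so these views are within $Ch^\beta$ of $A_{j,g}$. Fix $x'\in A_{j,g}$ and put $x_l=T_k(\phi_0,\psi_l)$. By Assumption~\ref{ap:model}, the affine map
$$
y\mapsto(I-P_{j,g})\left(x_l-x'+h'\,dT_k(\phi_0,\psi_l)y\right)
$$
has norm at most $Ch^\beta$ at these views. Since the cell is good, all its coefficients are at most $Ch^\beta$. Thus $\|P_{j,g}-P_{x_l}\|\le Ch^{\beta-1}$, and \eqref{eq:geo} gives \eqref{eq:planes}.

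From now on we also condition on a pilot with this property, so the kernels are fixed.

\paragraph{Step 4: uniform concentration of $\hat Q_j$.} Let $\Gamma$ be the smooth Hilbert-valued feature map with $\langle\Gamma(u),\Gamma(u')\rangle=e^{-\|u-u'\|^2/2}$. Its derivatives of each order are bounded, and $\|\partial_v\Gamma(u)\|=\|v\|$. Define
$$
\Psi_j(x)=t^{-d_v/2}\big(\chi_g(x)\Gamma(\Lambda_{j,g}x)\big)_{g\in t\ZZ^D},\qquad F_j(b)=\sum_{i\in I_1}b_i\int\Psi_j\,d\lambda_i.
$$
Then $\kk_j(x,y)=\langle\Psi_j(x),\Psi_j(y)\rangle$. We show that, with probability at least $1-C\omega^{-2}\log^2n$,
\begin{equation}\label{eq:conc}
\left|\hat Q_j(b)-\|F_j(b)\|^2\right|\le\gamma^2/2
\end{equation}
for every $j$ and every $b$ that is admissible or a difference of two admissible vectors.

Fix $j$. Write $\hat Q_j(b)=b^T\hat Gb$ and $\|F_j(b)\|^2=b^TGb$ with symmetric matrices, and put $N=nm^2t^d$. We have $0\le\kk_j(x,y)\le Ct^{-d_v}\bI(\|x-y\|\le Ct)$. By \eqref{eq:mass}, $G_{ii}\le C$. Since $\EE\hat G=G-{\rm diag}(G)/m$, the bias has operator norm at most $C/m$.

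Index the views of $I_1$ by $\alpha$, and let $i(\alpha)$ be the sample of view $\alpha$. For a set $J$ of views, put
$$
Y^J=\sum_{\alpha\in J}e_{i(\alpha)}y_\alpha^T,\qquad y_\alpha=t^{d_v}\sum_{\alpha'\notin J}\kk_j(X_\alpha,X_{\alpha'})e_{i(\alpha')}.
$$
Then $\hat G$ is the average of $4t^{-d_v}m^{-2}Y^J$ over all $J$. By independence and Jensen's inequality,
$$
\EE\|Y^J-\EE Y^J\|\le\EE\left\|Y^J-\EE(Y^J\mid X_{J^c})\right\|+\EE\left\|Y^J-\EE(Y^J\mid X_J)\right\|.
$$
The second term is the first with $J^c$ in place of $J$, after transposition. So it suffices to bound the first.

Condition on $X_{J^c}$. Let $M$ be the largest number of these views in a ball of radius $Ct$, and let $M'$ be the largest number within distance $Ct$ of the fiber of one sample. The vectors $y_\alpha$ are independent and have nonnegative entries. By \eqref{eq:mass},
$$
\|y_\alpha\|_1\le CM,\qquad\EE\|y_\alpha\|_1\le CM't^{d_v},\qquad\Big\|\sum_{\alpha\in J}\EE y_\alpha\Big\|_\infty\le CN.
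$$
The matrix Bernstein inequality \citep[Theorem~6.1.1]{tropp2015} states that independent centered $n\times n$ matrices $Z_\alpha$ of norm at most $R$ satisfy
$$
\EE\Big\|\sum Z_\alpha\Big\|\le\sqrt{2v\log(2n)}+\frac R3\log(2n),\qquad v=\max\Big\{\Big\|\sum\EE Z_\alpha Z_\alpha^T\Big\|,\Big\|\sum\EE Z_\alpha^TZ_\alpha\Big\|\Big\}.
$$
We apply it to the centered versions of $e_{i(\alpha)}y_\alpha^T$. Since $\|y_\alpha\|_2^2\le\|y_\alpha\|_1^2$ and $y_\alpha y_\alpha^T\preceq\|y_\alpha\|_1{\rm diag}(y_\alpha)$, we have $R\le CM$ and $v\le CM(mM't^{d_v}+N)$.

The manifolds are covered by $n^C$ balls of radius $t$, and each fiber by $Ct^{-d_v}$ such balls. Chernoff's inequality and \eqref{eq:mass} then give $\EE M\le C(\log n+N/m)$ and $\EE M'\le Cnmt^{d_s}$. By the Cauchy--Schwarz inequality, the identity $t^{-d_v}m^{-2}N=nt^{d_s}$ and \eqref{eq:p2},
$$
\EE\|\hat G-G\|\le Cnt^{d_s}\left(N^{-1/2}+m^{-1/2}\right)\log^2n\le Cnt^{d_s}\gamma^2\omega^{-4}\log^2n.
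$$
Every $b$ in question has $\|b\|_2^2\le4\omega^2/(nt^{d_s})$, so Markov's inequality proves \eqref{eq:conc}. We work on this event from now on.

\paragraph{Step 5: different classes are not linked.} Let $b$ and $b'$ be admissible and supported on classes $k\ne k'$. Fix any $j$ and drop it from the notation. This step does not use \eqref{eq:planes}. Define the signed measure $\nu_g=t^{-d_v}\chi_g\sum_ib_i\lambda_i$, its total variation $a_g$, and $F_g=\int\Gamma(\Lambda_gx)\,d\nu_g(x)$. Define $\nu'_g$, $a'_g$ and $F'_g$ from $b'$ in the same way. Then $F(b)=t^{d_v/2}(F_g)_g$. Admissibility and \eqref{eq:mass} give
\begin{equation}\label{eq:nu}
|\nu_g|(B(x,\tau))\le C\omega(\tau/t)^d\quad(\tau\ge\tau_0),\qquad a_g,a'_g\le C\omega,\qquad t^{d_v}\sum_ga_g\le C\omega.
\end{equation}
We claim that, for every $g$,
\begin{equation}\label{eq:cell}
\|F_g\|^2\le Ca_g\left(\omega^{-3}+\frac{\|F_g-F'_g\|}{\omega^4\gamma}\right).
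\end{equation}
If $a_g=0$ or $a'_g=0$, this follows from $\|F_g\|\le a_g$ and $\omega^4\gamma\le1$. Otherwise let $U$ and $U'$ be the intersections of $\Mcal_k$ and $\Mcal_{k'}$ with the support of $\chi_g$, and pick $x_0\in U$ and $x_0'\in U'$.

\emph{Case 1: $\|P_g-P_{x_0}\|\ge\omega^5\sigma/t$.} Let $e$ be a top right singular vector of $(I-P_g)P_{x_0}$. It lies in the range of $P_{x_0}$. By \eqref{eq:geo} and \eqref{eq:scales}, for $x,y\in U$,
$$
\|\Lambda_g(x-y)\|\ge\omega^5|\langle e,x-y\rangle|/t-1.
$$
So the Gaussian factor is at most $\omega^{-4}$ unless $|\langle e,x-y\rangle|\le t/\omega^4$. For fixed $x$, the points $y\in U$ satisfying this inequality lie within $Ct^\beta\le t/\omega^4$ of a $d$-dimensional box with one side $2t/\omega^4$ and all other sides $Ct$. They are covered by $C\omega^{4(d-1)}$ balls of radius $Ct/\omega^4\ge\tau_0$. By \eqref{eq:nu}, their $|\nu_g|$-mass is at most $C\omega^{-3}$. Hence $\|F_g\|^2\le Ca_g\omega^{-3}$.

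\emph{Case 2: $\|P_g-P_{x_0}\|<\omega^5\sigma/t$.} Consider the tangent discs of radius $\omega^4t$ at $x_0$ and $x_0'$. By \eqref{eq:geo}, each lies within $C\omega^8t^\beta\le\delta/4$ of its manifold. They are therefore convex sets at distance at least $\delta/2$, and some unit vector $e$ satisfies
$$
\Delta:=\langle e,x_0-x_0'\rangle\ge\delta/2+\omega^4t\|P_{x_0}e\|+\omega^4t\|P_{x_0'}e\|.
$$
Put $f(x)=\langle e,x-x_0'\rangle/\Delta$. By \eqref{eq:geo} and \eqref{eq:scales}, we have $|f-1|\le C\omega^{-4}$ on $U$ and $|f|\le C\omega^{-4}$ on $U'$. Moreover, $f(x)-f(y)=\langle v,\Lambda_g(x-y)\rangle$ for $v=\Lambda_g^{-1}e/\Delta$. By \eqref{eq:p3},
$$
1+\|v\|\le1+\frac{t\|P_{x_0}e\|+2\omega^5\sigma}\Delta\le\frac6{\omega^4\gamma}.
$$
Let $W=\int(\Gamma+\partial_v\Gamma)(\Lambda_gy)\,d\nu_g(y)$. Then $\|W\|\le a_g(1+\|v\|)$ and
$$
\langle\Gamma(\Lambda_gx),W\rangle=\int\big(1+f(x)-f(y)\big)e^{-\|\Lambda_g(x-y)\|^2/2}\,d\nu_g(y).
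$$
For $y\in U$, the first factor of the integrand is $1+O(\omega^{-4})$ if $x\in U$, and $O(\omega^{-4})$ if $x\in U'$. Integrating against $\nu_g-\nu'_g$ gives
$$
\left|\langle F_g-F'_g,W\rangle-\|F_g\|^2\right|\le C\omega^{-4}a_g(a_g+a'_g)\le Ca_g\omega^{-3}.
$$
This proves \eqref{eq:cell}.

Multiply \eqref{eq:cell} by $t^{d_v}$ and sum over $g$. By \eqref{eq:nu}, $t^{d_v}\sum_ga_g^2\le C\omega^2$, so the Cauchy--Schwarz inequality gives
$$
\|F(b)\|^2\le C\omega^{-2}+\frac{C\|F(b-b')\|}{\omega^3\gamma}.
$$
If \eqref{eq:link} held, then \eqref{eq:conc} would give $\|F(b)\|^2\ge1/(2\omega)$ and $\|F(b-b')\|\le2\gamma$. This contradicts the last display for large $n$.

\paragraph{Step 6: a class cannot be cut without a link.} Let $\phi_0\in\Zcal_k$. We show that two disjoint sets are linked if each contains at least a fraction $\eta$ of the samples of $I_1$ in $B(\phi_0,s)$. Take $j$ and $V$ from \eqref{eq:planes}, and drop $j$ from the notation. For $\|u\|\le1$, put
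$$
x_\psi(u)=T_k(\exp_{\phi_0}(su),\psi),\qquad\Phi(u)=\int\Psi(x_\psi(u))\,\pi_k^v(d\psi).
$$

We first approximate $\Phi$ by a polynomial. Assumption~\ref{ap:model} gives $x_\psi(u)=x_\psi(0)+sJ_\psi u+O(s^\beta)$, where $J_\psi$ is the derivative of $T_k$ in $\phi$ at $(\phi_0,\psi)$. If $\|g-x_\psi(0)\|>Ct$, then $\chi_g(x_\psi(u))=0$ for all $\|u\|\le1$. If $\|g-x_\psi(0)\|\le Ct$ and $\psi\in V$, then \eqref{eq:planes} gives $\|\Lambda_gJ_\psi\|\le C/t$. In this case the map $x\mapsto\chi_g(x)\Gamma(\Lambda_gx)$, composed with $u\mapsto x_\psi(0)+sJ_\psi u$, has derivatives of order $q+1$ bounded by $C(s/t)^{q+1}$. The former map is also $C/\sigma$-Lipschitz. By Taylor's theorem and \eqref{eq:scales},
$$
\chi_g(x_\psi(u))\Gamma(\Lambda_gx_\psi(u))=p_{g,\psi}(u)+R_{g,\psi}(u),\qquad\|R_{g,\psi}(u)\|\le C\gamma/\omega^2,
$$
where $p_{g,\psi}$ is a Hilbert-valued polynomial of degree at most $q$. For all other $(g,\psi)$, set $p_{g,\psi}=0$, so that $\|R_{g,\psi}\|\le1$.

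For each $g$, the remainder vanishes outside a set of $\psi$ of mass $Ct^{d_v}$. For each $\psi$, it vanishes for all but $C$ indices $g$. Let $p=t^{-d_v/2}(\int p_{g,\psi}\,\pi_k^v(d\psi))_g$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:poly}
\|\Phi(u)-p(u)\|^2\le C\int\sum_g\|R_{g,\psi}(u)\|^2\,\pi_k^v(d\psi)\le C\left(\frac{\gamma^2}{\omega^4}+\frac1m\right)\le\frac{C\gamma^2}{\omega^4}.
\end{equation}

Next, we show that $\|\Phi(0)\|^2\ge c$. Let $\psi\in V$, and let $\psi'$ be within $t/(2L)$ of $\psi$. For the grid point $g$ nearest to $x_\psi(0)$, the cutoff $\chi_g$ equals one at both $x_\psi(0)$ and $x_{\psi'}(0)$. Also $\|\Lambda_g(x_\psi(0)-x_{\psi'}(0))\|\le C$, by \eqref{eq:geo} and \eqref{eq:planes}. So the nonnegative kernel $\kk$ is at least $ct^{-d_v}$ on a set of pairs $(\psi,\psi')$ of mass $ct^{d_v}$, as required.

Now let $S$ be as in (L2). Let $\mathsf m(u)$ be the vector of monomials of degree at most $q$, and define
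$$
\Sigma=\frac1{|S|}\sum_{i\in S}\mathsf m(u_i)\mathsf m(u_i)^T,\qquad b_i=\frac1{|S|}\mathsf m(u_i)^T\Sigma^{-1}\mathsf m(0)\quad(i\in S),
$$
with $b_i=0$ otherwise. Then $\sum_ib_ip(u_i)=p(0)$. By (L2), $|b_i|\le C\eta^{-2q}/|S|$, and by (L1), $|S|\ge c\eta nt^{d_s}\omega^{-1/2}$. Since $\eta^{-1}=\log n$ and $q$ is fixed, $b$ is admissible. By \eqref{eq:poly},
$$
\|F(b)-\Phi(0)\|\le C(1+\|b\|_1)\gamma/\omega^2\le\gamma/4.
$$
Construct $b$ and $b'$ in this way from the two sets. Then $\|F(b)\|^2\ge c$ and $\|F(b-b')\|^2\le\gamma^2/4$. Together with \eqref{eq:conc}, these give \eqref{eq:link}.

\paragraph{Step 7: conclusion.} By (L1) and Step 5, the true partition of $I_1$ meets the requirements in line 3 of Algorithm~\ref{ag:link}. Consider any partition that meets them. By Step 6, in each ball $B(\phi_0,s)$ with $\phi_0\in\Zcal_k$, one dominant part contains all but a fraction $K\eta$ of the samples of $I_1$.

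If two net points are within $2s/3$, their balls share a ball of radius $s/3$. By (L1), it contains a constant fraction of the samples of each, so the two dominant parts agree. By chaining, all balls of class $k$ have the same dominant part. The balls have bounded overlap, so at most $C\eta n$ samples of $I_1$ lie outside the dominant part of their class. Every part has at least $n/\sqrt{\log n}>C\eta n$ samples, and hence is dominant for some class. The $K$ parts thus correspond bijectively to the $K$ classes. Counting the pilot as misassigned, there are at most $Cn/\log n$ errors.

\subsection{Proof for Theorem~\ref{thm:lower}}

\paragraph{Step 1: hypothesis construction.} Let every $\Ncal_k$ be the flat torus $\TT^d=\TT^{d_s}\times\TT^{d_v}$, where $\TT=\RR/\ZZ$. Take uniform densities and $w_k=1/K$. Write $\rho$ for the distance on $\TT^d$, and let $\iota:\TT^d\to\RR^{2d}$ be the standard isometric embedding as a product of circles.

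Let $1/\ell$ be a large even integer. Fix a smooth $\zeta:\RR^d\to[0,1]$ that equals one on $[-1/2,1/2]^d$ and has compact support in $(-1,1)^d$. For $g\in\ell\ZZ^d/\ZZ^d$, define the bump $\zeta_g(x)=\zeta((x-g)/\ell)$ on $\TT^d$, and give it the color ${\rm col}(g)=g/\ell\bmod2\in\{0,1\}^d$. Bumps of one color have disjoint supports. With independent uniform signs $\xi_g$, put
$$
v(x)=\ell^\beta\sum_g\xi_g\zeta_g(x)e_{{\rm col}(g)}\in\RR^{2^d}.
$$
Then $\|v(x)\|\ge\ell^\beta$ everywhere, $\|\nabla v\|\le C\ell^{\beta-1}$ and $\|\nabla^2v\|\le C\ell^{\beta-2}$. In particular, $v$ is bounded in $C^{1,\beta-1}$. For a random $f:\TT^d\to\RR^{2^d}$ independent of the signs, let
$$
T_1=(\iota,f+v),\qquad T_2=(\iota,f-v).
$$
For $k\ge3$, let $T_k$ be $(\iota,0)$ translated by $2k$ along the first axis. Suppose that $f$ has $C^{1,\beta-1}$ norm at most one. Then Assumption~\ref{ap:model} holds, and
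$$
\|T_1(x)-T_2(y)\|\ge\max\left\{c\rho(x,y),\ 2\ell^\beta-C\rho(x,y)\right\}\ge c\ell^\beta.
$$
So the model lies in $\Pcal_\beta(c\ell^\beta)$. Both of our choices of $f$ satisfy the norm bound with probability $1-o(1)$.

\paragraph{Step 2: reduction to one label.} Reveal all latent points $x_{i,a}=(\phi_i,\psi_{i,a})$. Suppose that, for every value of $(z_2,\ldots,z_n)$, the joint laws of the latent points and the data under $z_1=1$ and $z_1=2$ are within $1/4$ in total variation. These laws are averaged over $f$ and the signs. Any guess of whether $z_1=z_2$ is then wrong with probability at least $(2/K)^2\cdot3/8$. By symmetry, the same holds for every pair of samples.

Given $\hat\Theta$, guess that $z_i=z_{i'}$ exactly when $\|\hat\Theta_i-\hat\Theta_{i'}\|<2/3$. The vectors $\theta_k$ in the definition of $\Ecal$ are at least $\sqrt2$ apart. So the guess is correct whenever both samples are within $1/3$ of their $\theta_k$, and the fraction of wrong pairs is at most $18\Ecal(\hat\Theta)$. The Bayes risk is thus at least $1/(12K^2)$. Removing the event of probability $o(1)$ on which the model leaves the class gives the stated bound. It remains to bound the total variation distance.

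Call $(x,y)$ a \emph{close pair} if $x$ is a latent point of sample $1$, $y$ is a latent point of another sample, and $\rho(x,y)\le2\sqrt d\,\ell$. Call a bump \emph{mixed} if it is nonzero at a point of sample $1$ and at a point of another sample. These two points then form a close pair. The contribution of an unmixed bump to the data has the same law under $z_1=1$ and $z_1=2$, because its sign is symmetric.

\paragraph{Step 3: proof of (a).} Take $f=0$ and $\ell\in[c_1r_{n,m}/2,c_1r_{n,m}]$. A close pair exists with probability at most $C\min\{n\ell^{d_s},nm^2\ell^d\}$. The first bound uses only the $\phi_i$, so it also covers $m=\infty$. For a small constant $c_1$, this probability is at most $1/4$. Without a close pair no bump is mixed, and the two conditional laws agree.

We now make the embeddings isometric. The metric induced by $\pm v$ is $\ell^{2\beta-2}\mathsf g(x/\ell)$, where
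$$
\mathsf g(x)=\sum_{g\in\ZZ^d}\nabla\zeta(x-g)\nabla\zeta(x-g)^T
$$
does not depend on the signs. Choose $C_2$ so that $C_2I-\mathsf g$ is positive definite. Every smooth Riemannian metric on $\TT^d$ is induced by a smooth map into a Euclidean space whose dimension depends only on $d$ \citep{nash1956}. Let $H$ be such a map for $C_2I-\mathsf g$. Append the coordinates $\ell^\beta H(x/\ell)$ to $T_1$ and $T_2$, and zeros to the other maps.

The new coordinates are bounded in $C^{1,\beta-1}$ and are known functions of the latent points, so the previous arguments are unaffected. Both $T_1$ and $T_2$ now induce the metric $(1+C_2\ell^{2\beta-2})I$. They are therefore isometric embeddings of a rescaled product torus. Finally, a closed submanifold has reach at least $R$ if $\|(I-P_x)(y-x)\|\le\|y-x\|^2/(2R)$ for all its points $x,y$ \citep[Theorem~4.18]{federer1959}. For $\beta=2$ this holds with a constant $R$, by \eqref{eq:geo}.

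\paragraph{Step 4: the close pairs in (b).} Put $h=(nm)^{-1/d}$ and $\ell_0=hm^{-1/(d+\bar d(\beta-1))}$. If $\ell_0\le n^{-1/d_s}$, then (b) follows from (a). So assume that $n^{-1/d_s}<\ell_0\le h$. Then $m\le n^d$ and $\delta_{n,m}=\ell_0^\beta$. Let $\kappa=\epsilon/4$, and take $\ell\in[n^{-\kappa}\ell_0/2,n^{-\kappa}\ell_0]$. For large $n$ we have $c\ell^\beta\ge n^{-\epsilon}\delta_{n,m}$.

For a close pair $e=(x_e,y_e)$, let $\rho_e=\rho(x_e,y_e)$. Let $\tau_e$ be the minimum of $h$ and the distance from $x_e$ to the latent points other than $x_e$ and $y_e$. Put
$$
u_e=\frac{\ell_0^\beta}{\rho_e\tau_e^{\beta-1}}.
$$
There are at most $nm^2$ candidate pairs, and each consists of two independent uniform points. Given these two points, for $\ell_0\le\tau\le h$,
$$
\PP(\tau_e\le\tau\mid x_e,y_e)\le C\left(nm\tau^d+m\tau^{d_v}\right)\le C(\tau/h)^d.
$$
The term $m\tau^{d_v}$ accounts for the other views of the same two samples, and the last inequality uses $n\tau^{d_s}\ge1$.

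Since $\bar d(\beta-1)\le d$, the expected number of close pairs with $\tau_e<\ell_0$ is at most
$$
Cnm^2\ell^d(\ell_0/h)^d\le Cn^{-\kappa d}m(\ell_0/h)^{2d}\le Cn^{-\kappa d}.
$$
The expected number with $\rho_e<\rho_0:=n^{-1}(nm^2)^{-1/d}$ is at most $Cn^{-d}$. For the remaining pairs, summing over dyadic values of $\tau_e$ gives
\begin{align*}
\EE\sum_eu_e^{\bar d}\,\bI(\tau_e\ge\ell_0,\rho_e\ge\rho_0)
&\le Cnm^2\ell_0^{\beta\bar d}\,h^{-\bar d(\beta-1)}\log n\int_{\rho_0}^{\ell_0}\rho^{d-1-\bar d}\,d\rho\\
&\le Cm(\ell_0/h)^{d+\bar d(\beta-1)}\log^2n=C\log^2n.
\end{align*}
By Markov's inequality, and because $2\le\bar d\le4$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:design}
\tau_e\ge\ell_0\ \text{ for every close pair},\qquad\sum_eu_e^4\le\Big(\sum_eu_e^{\bar d}\Big)^{4/\bar d}\le\log^6n.
\end{equation}
Condition on latent points that satisfy \eqref{eq:design}.

\paragraph{Step 5: hiding the mixed bumps.} Let $s=\beta+(d+\kappa)/2$, and let $(\lambda_l,\varphi_l)$ be orthonormal eigenpairs of the Laplacian on $\TT^d$. Let the coordinates of $f$ be independent copies of
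$$
f_0=\frac1{\log n}\sum_l(1+\lambda_l)^{-s/2}Z_l\varphi_l,
$$
where the $Z_l$ are independent standard Gaussians. The series does not depend on $n$. Its Bessel derivatives of any order below $s-d/2$ have bounded pointwise variance, so they lie almost surely in every $L^p$ with $p<\infty$. Since $s-d/2>\beta$, Sobolev embedding puts the series in $C^{1,\beta-1}$ almost surely. The norm bound in Step 1 therefore holds with probability $1-o(1)$. The Cameron--Martin norm of $f_0$ is $\log n$ times the norm of the Sobolev space $H^s$.

Let $\varsigma_i$ be $1$, $-1$ or $0$ according as $z_i=1$, $z_i=2$ or $z_i\ge3$. It suffices to compare the two laws of the array $(f(x_{i,a})+\varsigma_iv(x_{i,a}))_{i,a}$, which determines the data. Its $2^d$ coordinates are independent, so we treat one color at a time. The unmixed bumps add an independent term with the same law under both hypotheses, and dropping it cannot decrease the total variation distance.

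We have $2\sqrt d\,\ell<\ell_0/8$ for large $n$. By \eqref{eq:design}, each mixed bump $\zeta_g$ of the given color is nonzero at exactly two latent points, which form a close pair $e$. Different bumps have different points $x_e$. The balls $B(x_e,\tau_e/4)$ are disjoint, and each contains no latent point besides $x_e$ and $y_e$.

Fix either hypothesis. Take an affine function with slope at most $2/\rho_e$ that equals $\varsigma_i\zeta_g(x_{i,a})$ at the two points $x_{i,a}$ of $e$. Multiply it by a smooth cutoff that equals one on $B(x_e,\tau_e/8)$ and is supported in $B(x_e,\tau_e/4)$. Call the product $U_e$. At every latent point, the contribution of the bump is $\ell^\beta\xi_gU_e$. The derivatives of $U_e$ of order $l$ are bounded by $C(\tau_e/\rho_e)\tau_e^{-l}$. Since the supports are disjoint, for all real coefficients $a_e$,
$$
\Big\|\sum_ea_eU_e\Big\|_{H^l}^2\le C\sum_ea_e^2(\tau_e/\rho_e)^2\tau_e^{d-2l},\qquad l\in\{0,\lceil s\rceil\}.
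$$
In Fourier coefficients, these are bounds for one linear map between two pairs of weighted $\ell^2$ spaces. By the Stein--Weiss theorem \citep[Theorem~5.4.1]{bergh1976}, the bound persists for geometrically interpolated weights. It therefore holds for $l=s$.

Let $\Sigma$ be the Gram matrix of the functions $\ell^\beta U_e$ in the Cameron--Martin inner product. Since $\tau_e\ge1/n$,
$$
0\preceq\Sigma\preceq C(\ell/\ell_0)^{2\beta}\log^2n\ {\rm diag}(\tau_e^{-\kappa}u_e^2)\preceq Cn^{-\kappa}\log^2n\ {\rm diag}(u_e^2).
$$
By \eqref{eq:design}, ${\rm tr}(\Sigma^2)\le Cn^{-2\kappa}\log^{10}n\to0$.

\paragraph{Step 6: bounding the $\chi^2$ divergence.} Let $\xi=(\xi_e)$ be the vector of signs of these mixed bumps, and let $\xi'$ be an independent copy. By the Cameron--Martin formula, the $\chi^2$ divergence of the law of $f_0+\ell^\beta\sum_e\xi_eU_e$ from the law of $f_0$ satisfies
$$
1+\chi^2=\EE\exp(\xi^T\Sigma\xi')\le\det(I-\Sigma^2)^{-1/2}\to1.
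$$
For the inequality, replace $\xi'$ and then $\xi$ by standard Gaussian vectors, using $\cosh x\le e^{x^2/2}$. Under both hypotheses, the array for this color is thus within $o(1)$ in total variation of the values of $f_0$ at the latent points. Sum over the colors and add the probability that \eqref{eq:design} fails. The total variation distance in Step 2 is $o(1)$, which proves (b).

\end{appendices}
\end{document}
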